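# ON THE LINEARITY CONDITION FOR DIMENSION FOLDING OF MATRIX- OR ARRAY-VALUED PREDICTORS

Claude

*Autonomous unpublished manuscript*

Inverse regression rests on the linearity of conditional means of the predictor, and linearity in all directions is equivalent to elliptical symmetry. Dimension folding needs linearity only at Kronecker product subspaces. We determine which random matrices have this weaker property. If the covariance is a Kronecker product, the reduced predictors need only be invariant under rotations of their rows and columns. For every other covariance they must be elliptical. Only second moments are assumed, and the conclusion holds at almost every subspace at which linearity holds. We also find when the whole predictor must be elliptical, and through which order its moments must be. For arrays with reduced dimensions at least five, linearity forces one rotation group for each factor in the finest Kronecker factorization of the covariance.

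**1. Introduction.** Dimension folding, introduced by Li, Kim and Altman (2010), replaces a $p_L\times p_R$ predictor $X$ by a smaller matrix $\alpha^TX\beta$ such that

$$Y\perp\!\!\!\perp X\mid\alpha^TX\beta. \tag{1}$$

Its estimators, folded-SIR, folded-SAVE and folded-DR, inherit a linearity condition on $X$ from their conventional counterparts. Since the target subspace is unknown, such a condition is usually secured by requiring it at every candidate subspace. For a vector predictor, linearity in all directions holds if and only if the distribution is elliptical; see Nimmo-Smith (1979), Hardin (1982) and Eaton (1986).

Folding has far fewer candidates. When a $256\times64$ electroencephalography (EEG) record is reduced to a $2\times2$ matrix, they form a family of dimension 632, whereas all four-dimensional subspaces form a family of dimension 65,520. It is natural to ask whether folding, besides saving parameters, also weakens the distributional assumption. That is, for which $X$ is

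$$E(X\mid\alpha^TX\beta)\ \text{ linear in }\ \alpha^TX\beta \tag{2}$$

for all $\alpha$ and $\beta$ of given sizes?

The answer depends on whether $\Sigma=\operatorname{var}[\operatorname{vec}(X)]$ is *separable*, that is, of the form $\Sigma_R\otimes\Sigma_L$. If it is, (2) holds for a large nonelliptical family, including the matrix-variate $t$ distributions with finite variance. For these, folded-SIR is unbiased although conventional SIR can be biased. If $\Sigma$ is not separable, however slight the departure, (2) forces the reduced predictors to be elliptical. In the EEG example, the complete records of any two channels would have to be jointly elliptical.

The closest earlier result is Eaton's theorem, and we follow its proof in translating linearity into a statement about the gradient of the characteristic function. Hall and Li (1993) showed that linearity holds approximately in most directions in high dimension. For matrix predictors, Ding and Cook (2015) work with a linearity condition for each mode, while Pfeiffer, Forzani and Bura (2012) and Kapla and Bura (2025) build separability into the model. Row and column symmetry was studied by Dawid (1977), and Dinh and Nguyen (1994) characterized the matrix normal distribution through normal conditionals. To our knowledge, the distributions satisfying (2) have not been determined.

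In Section 2, we show that (2) is necessary and sufficient for unbiased folding. In Section 3, we prove the dichotomy and characterize the distributions and their moments. In Section 4, we find when $X$ itself must be elliptical. In Section 5, we treat array-valued predictors.

**2. Linearity at a Kronecker subspace.** Throughout, $p_L,p_R\ge2$, $E(X)=0$, and $\Sigma$ is finite and positive definite. For $p_L\times p_R$ matrices, let $\langle T,X\rangle=\operatorname{tr}(T^TX)$ and

$$g(T,T')=\operatorname{vec}^T(T)\,\Sigma\operatorname{vec}(T'),\qquad |T|=g(T,T)^{1/2}.$$

Orthogonality, adjoints and gradients in this matrix space refer to $g$. For subspaces $A\subseteq\mathbb R^{p_L}$ and $B\subseteq\mathbb R^{p_R}$, the *Kronecker subspace* $\mathcal S=\mathcal S(A,B)$ consists of the matrices with columns in $A$ and rows in $B$. We write $\alpha,\beta$ for basis matrices of $A,B$, and $(d_L,d_R)$ for their dimensions. The projections onto $\mathcal S$ and $\mathcal S^\perp$ are $P$ and $Q$.

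DEFINITION 1. We say that $X$ is *linear at* $\mathcal S$ if (2) holds. It has *constant variance at* $\mathcal S$ if $\operatorname{var}[\operatorname{vec}(X)\mid\alpha^TX\beta]$ is nonrandom.

The characteristic function $\varphi(T)=Ee^{i\langle T,X\rangle}$ is twice continuously differentiable. Let $G$ be its gradient, so that the derivative $DG(T)$ is self-adjoint. Statements about $G$ are understood to apply to the real and imaginary parts separately.

LEMMA 1. *The predictor is linear at $\mathcal S$ if and only if $G(\mathcal S)\subseteq\mathcal S$. In that case $DG(T)$ commutes with $Q$ for $T\in\mathcal S$, and $X$ has constant variance at $\mathcal S$ if and only if $DG(T)Q=-\varphi(T)Q$ for all $T\in\mathcal S$.*

PROOF. The variables $\langle W,X\rangle$, $W\in\mathcal S^\perp$, are the linear functions of $X$ uncorrelated with $U=\alpha^TX\beta$. Thus linearity means $E(\langle W,X\rangle\mid U)=0$ for all such $W$. Given linearity, constant variance means $E(\langle W,X\rangle\langle W',X\rangle\mid U)=g(W,W')$ for $W,W'\in\mathcal S^\perp$. By uniqueness of Fourier transforms, these are equivalent to

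$$g(G(T),W)=0,\qquad g(DG(T)W,W')=-\varphi(T)g(W,W')$$

for $T\in\mathcal S$. Finally, if $G(\mathcal S)\subseteq\mathcal S$, the self-adjoint operator $DG(T)$ preserves $\mathcal S$ and hence $\mathcal S^\perp$. □

Each folding method estimates the Kronecker envelope of a random vector or matrix. This is $\Sigma^{-1}E[\operatorname{vec}(X)\mid Y]$ for folded-SIR and $\Sigma^{-1}\{\Sigma-\operatorname{var}[\operatorname{vec}(X)\mid Y]\}$ for folded-SAVE. We call a method *unbiased at* $\mathcal S$ if the envelope lies in $\operatorname{vec}(\mathcal S)$ for every response satisfying (1).

PROPOSITION 1. *Folded-SIR is unbiased at $\mathcal S$ if and only if $X$ is linear at $\mathcal S$. Folded-SAVE, or folded-DR, is unbiased at $\mathcal S$ if and only if $X$ is linear and has constant variance at $\mathcal S$.*

PROOF. Sufficiency is the conventional result of Li (1991), Cook and Weisberg (1991) and Li and Wang (2007), applied to $\operatorname{vec}(\mathcal S)$. For necessity, let $Y$ be Bernoulli with success probability $\pi(U)$, and let $\rho=\langle W,X\rangle$ with $W\in\mathcal S^\perp$. For folded-SIR, unbiasedness gives $E[\rho\,\pi(U)]=0$ for every $\pi$, which is linearity.

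For folded-SAVE, it gives $\operatorname{var}(\rho\mid Y=1)=|W|^2$ for every $\pi$. So it does for folded-DR, whose matrix is twice that of folded-SAVE when its two responses coincide. Averaging two functions $\pi$ mixes the two conditional distributions, and the mixture has the same variance only if their means agree. Hence $E(\rho\mid Y=1)=0$ and $E(\rho^2\mid Y=1)=|W|^2$ for every $\pi$, which gives both conditions. □

EXAMPLE 1. Call $X$ *bi-spherical* if $O_LXO_R^T$ has the distribution of $X$ for all orthogonal $O_L,O_R$. Such an $X$ is linear at every Kronecker subspace. Indeed, the reflections in $A$ and in $B$ preserve $\varphi$ and fix each $T\in\mathcal S(A,B)$, so they fix $G(T)$.

For instance, let $X=\Psi^{1/2}Z$, where $Z$ has independent standard normal entries. Here $\Psi$ is an independent positive definite matrix with mean $I$, whose distribution is invariant under orthogonal conjugation, and which is not almost surely scalar. An inverse Wishart $\Psi$ gives the matrix-variate $t$. At the unit matrices $e_1e_1^T$ and $(e_1e_1^T+e_2e_2^T)/\sqrt2$, the function $\varphi$ takes the values

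$$Ee^{-\Psi_{11}/2}>Ee^{-(\Psi_{11}+\Psi_{22})/4},$$

the inequality following from strict convexity. So even the $2\times2$ corner of $X$ is not elliptical. By Eaton's theorem, conventional SIR is biased for some single-index response, whereas folded-SIR is unbiased at every Kronecker subspace.

**3. A dichotomy for matrix-valued predictors.**

3.1. *A criterion for separability.* We will use the next lemma and its transpose.

LEMMA 2. *Let $1\le d<p_L$. Suppose that, for every $d$-dimensional $A$, the projection onto $\mathcal S(A,\mathbb R^{p_R})$ preserves each subspace $\{ab^T:a\in\mathbb R^{p_L}\}$, $b\in\mathbb R^{p_R}$. Then $\Sigma$ is separable.*

PROOF. The projection sends $ab^T$ to $(Z_ba)b^T$ for some matrix $Z_b$. Applying it to $a(b+b')^T$ shows that $Z_b=Z$ does not depend on $b$. Fix $b_0\neq0$ and put $g_0(a,a')=g(ab_0^T,a'b_0^T)$. Then $Z$ is the $g_0$-orthogonal projection onto $A$.

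If $g_0(a,a')=0$, choose $A$ containing $a$ and $g_0$-orthogonal to $a'$. Then $Za=a$ and $Za'=0$, so $g(ab^T,a'b'^T)=0$ for all $b,b'$. A bilinear form that vanishes whenever the inner product $g_0$ does is a multiple of $g_0$. Therefore $g(ab^T,a'b'^T)=g_0(a,a')\,c(b,b')$ for some $c$, as desired. □

3.2. *Linearity on a set of subspaces.* The first theorem does not require linearity at every subspace.

THEOREM 1. *Let $2\le d_L<p_L$ and $2\le d_R<p_R$. For Lebesgue-almost every pair $(\alpha,\beta)$ at which $X$ is linear, the following hold.*

1. *If $\Sigma$ is not separable, then $\alpha^TX\beta$ is elliptical.*
2. *If $\Sigma=\Sigma_R\otimes\Sigma_L$, then the distribution of $(\alpha^T\Sigma_L\alpha)^{-1/2}\alpha^TX\beta(\beta^T\Sigma_R\beta)^{-1/2}$ is invariant under rotations on the left and on the right.*
3. *If $X$ also has constant variance at $(\alpha,\beta)$, then $\alpha^TX\beta$ is normal.*

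PROOF. Let $\mathcal E$ be the set of full-rank pairs at which $X$ is linear. It is relatively closed by Lemma 1. Almost every point of $\mathcal E$ is a density point, and a differentiable function vanishing on $\mathcal E$ has zero derivative at such a point. Fix one, $(\alpha,\beta)$. Let $T=\alpha F\beta^T$ be any element of $\mathcal S$, and write $G(T)=\alpha H\beta^T$. For a direction $\delta=(\xi,\eta)$ in the space of pairs, put

$$F_\delta=\xi F\beta^T+\alpha F\eta^T,\qquad H_\delta=\xi H\beta^T+\alpha H\eta^T .$$

Hold $F$ and $H$ fixed and regard $Q$ as a function of $(\alpha,\beta)$. Then $QG(\alpha F\beta^T)$ vanishes on $\mathcal E$, and $Q(\alpha H\beta^T)$ vanishes identically. Differentiating both in the direction $\delta$ and subtracting, we obtain, with Lemma 1,

$$DG(T)\,QF_\delta=QH_\delta. \tag{3}$$

Let $h(W,W')=g(QW,QW')$. Since $DG(T)$ is self-adjoint,

$$h(F_\delta,H_{\delta'})=h(H_\delta,F_{\delta'})\qquad\text{for all }\delta,\delta'. \tag{4}$$

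For $w\notin A$ and $v\notin B$, define matrices $M_L$, $M_R$ and $C$ by

$$x^TM_Lx'=h(\alpha xv^T,\alpha x'v^T),\qquad y^TM_Ry'=h(wy^T\beta^T,wy'^T\beta^T),$$

$$x^TCy=h(\alpha xv^T,wy^T\beta^T).$$

The first two are positive definite. In (4), take each of $\delta,\delta'$ of the form $(w\lambda^T,0)$ or $(0,v\mu^T)$. This gives

$$FM_RH^T=HM_RF^T,\qquad F^TM_LH=H^TM_LF,\qquad FC^TH=HC^TF. \tag{5}$$

To prove part 3, note that (3) now reads $QH_\delta=-\varphi(T)QF_\delta$. Taking $\delta=(w\lambda^T,0)$ gives $H=-\varphi(T)F$. Hence $G(T)=-\varphi(T)T$ on $\mathcal S$, and so $\varphi(T)=e^{-|T|^2/2}$ there.

For part 2, choose the bases so that $\alpha^T\Sigma_L\alpha$ and $\beta^T\Sigma_R\beta$ are identity matrices. Then $M_L,M_R$ are scalar and $H$ is the ordinary gradient of $F\mapsto\varphi(\alpha F\beta^T)$. By (5), $FH^T$ and $F^TH$ are symmetric. So the derivative of this function along $NF$ or $FN$ vanishes for every skew-symmetric $N$, which is the asserted invariance.

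We turn to part 1. For fixed $w,v$, the entries of $C$ are rational functions of $(\alpha,\beta)$. Suppose that they vanish identically for all $w,v$. Then, for every $W\in\mathcal S(\mathbb R^{p_L},B)$, the matrix $QW$ is orthogonal to $\mathcal S(A,\mathbb R^{p_R})$. The projection of $W$ onto $\mathcal S(A,\mathbb R^{p_R})$ is therefore $PW$, which lies in $\mathcal S(\mathbb R^{p_L},B)$. Thus this projection preserves $\mathcal S(\mathbb R^{p_L},B)$ for every $B$ of dimension $d_R$. Taking intersections and applying Lemma 2, we find that $\Sigma$ is separable, a contradiction. Discarding a null set, we may thus choose $w,v$ with $C\neq0$. Necessarily $w\notin A$ and $v\notin B$.

Change bases so that $M_L$ and $M_R$ are identity matrices, and assume, by symmetry, that $d_L\le d_R$. Consider those $F$ with a singular value decomposition $F=UDV^T$ in which the diagonal entries $D_1,\ldots,D_{d_L}$ are positive and distinct, and $\hat C=V^TC^TU$ has no zero entry. Since $C\ne0$, such $F$ are dense.

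The second equation in (5) shows that $H$ annihilates $\ker F$. Hence $H=UJV^T$ for a square matrix $J$. The first two equations become

$$D_iJ_{ji}=D_jJ_{ij},\qquad D_iJ_{ij}=D_jJ_{ji},$$

so $J$ is diagonal. The third becomes $\hat C_{ij}(D_iJ_{jj}-D_jJ_{ii})=0$, so $J$ is a multiple of $D$. By continuity, $G(T)$ is a multiple of $T$ throughout $\mathcal S$. Hence $\varphi$ is constant on the spheres of $\mathcal S$, which completes the proof. □

EXAMPLE 1 (Continued). Let $p_L,p_R\ge3$, suppose that $\Psi$ has finite second moments, and multiply the single entry $X_{11}$ by a positive constant other than 1. The covariance is no longer separable. The fourth moments of the $2\times2$ corner are not those of an elliptical distribution, before or after rescaling, because $E\Psi_{11}^2>E[(\Psi_{11}+\Psi_{22})/2]^2$. Having elliptical fourth moments is a polynomial condition on $(\alpha,\beta)$, so it fails almost everywhere for $d_L=d_R=2$. By Theorem 1, rescaling one entry has changed a predictor that is linear at every pair into one that is linear at almost no pair.

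EXAMPLE 2. Both modes must be reduced in Theorem 1. Let $X$ have independent, nonnormal, elliptical rows whose covariances are not proportional. Then $E(X\mid X\beta)$ is linear for every $\beta$ and $\Sigma$ is not separable, but $X\beta$ is not elliptical.

3.3. *Linearity at all subspaces.* Let $\mathcal D_r$ be the set of matrices of rank at most $r$. Two functions *agree to first order* on $\mathcal D_r$ if their values and their gradients coincide there.

THEOREM 2. *Let $d_L<p_L$, $d_R<p_R$ and $r=\min(d_L,d_R)$. Then $X$ is linear at all Kronecker subspaces of dimensions $(d_L,d_R)$ if and only if $\varphi$ agrees to first order on $\mathcal D_r$ with:*

1. *$\chi(|T|)$ for some even differentiable function $\chi$, when $\Sigma$ is not separable or $r=1$;*
2. *the characteristic function of a bi-spherical matrix with finite variance, when $r\ge2$ and $\Sigma$ is separable and has been standardized to the identity.*

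PROOF. The union of these subspaces is $\mathcal D_r$. The intersection of those containing $T$ is $\mathcal S_T=\mathcal S(\operatorname{span}(T),\operatorname{span}(T^T))$. By Lemma 1, linearity at all of them means

$$G(T)\in\mathcal S_T\qquad\text{for all }T\in\mathcal D_r. \tag{6}$$

The functions in parts 1 and 2 have property (6), the latter by Example 1. This proves sufficiency.

Assume (6). In part 1, $G(T)$ is a multiple of $T$ on $\mathcal D_r$. For $r=1$ this is (6) itself, and otherwise it follows from Theorem 1 by continuity. Any two matrices of equal norm in $\mathcal D_r$ are joined by a piecewise smooth path of constant norm in $\mathcal D_r$, passing through the matrices of rank one. Hence $\varphi(T)=\chi(|T|)$ on $\mathcal D_r$, where $\chi(t)=\varphi(tT_0)$ for a unit $T_0$ of rank one. Both gradients are multiples of $T$ and the radial derivatives agree, so the gradients agree.

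In part 2, (5) shows that $G(T)T^T$ and $T^TG(T)$ are symmetric on $\mathcal D_r$. Thus $\varphi$ is invariant on $\mathcal D_r$ under rotations on both sides. Each $T\in\mathcal D_r$ is fixed by a hyperplane reflection on either side, so the invariance extends to all orthogonal matrices. Hence $\varphi$ coincides on $\mathcal D_r$ with the characteristic function of $O_LXO_R^T$, where $O_L,O_R$ are independent and Haar distributed. Both gradients at $T$ lie in $\mathcal S_T$, on which the functions coincide, so the gradients agree. □

3.4. *Moments.* Theorem 2 leaves room for nonelliptical predictors, and the next theorem measures how much. Let $m_k(T)=E\langle T,X\rangle^k$. For an elliptical $X$ we have $m_k(T)=c_k|T|^k$, with $c_k=0$ for odd $k$. Let $\mathcal I_k$ be the space of homogeneous polynomials of degree $k$ that vanish to first order on $\mathcal D_r$. Put

$$k^*=\begin{cases}r+2,& r\le\min(p_L,p_R)-2,\\ 2r+2,& r=\min(p_L,p_R)-1.\end{cases}$$

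THEOREM 3. *Suppose that linearity holds in the setting of part 1 of Theorem 2.*

1. *If $X$ has finite $k$th moments, then $m_k-c_k|T|^k\in\mathcal I_k$ for some $c_k$, which is zero for odd $k$.*
2. *The least $k$ with $\mathcal I_k\ne\{0\}$ is $k^*$. Thus all finite moments of order below $k^*$ have elliptical form.*

*Conversely, for any $\Sigma$, any nonzero $f\in\mathcal I_k$ and all small $\varepsilon\neq0$, there is a nonelliptical predictor with covariance $\Sigma$ and a smooth positive density that is linear at every Kronecker subspace contained in $\mathcal D_r$. Its $m_k$ is that of the normal distribution plus $\varepsilon f$.*

PROOF. For $T\in\mathcal D_r$ and $W$ orthogonal to $T$, we have $g(G(tT),W)=0$ for all $t$. Differentiating $k-1$ times at zero shows that the gradient of $m_k$ at $T$ is a multiple of $T$. Part 1 follows as in Theorem 2.

Every matrix supported on $r$ rows lies in $\mathcal D_r$, so a polynomial of degree at most $r$ that vanishes on $\mathcal D_r$ is zero. Applying this to first derivatives gives $\mathcal I_k=\{0\}$ for $k\le r+1$. A minor of order $r+2$, if there is one, lies in $\mathcal I_{r+2}$. Otherwise we may assume $p_L=r+1$. Every monomial of a member of $\mathcal I_k$ then has degree at least two in each row, so $k\ge2r+2$. The square of a maximal minor attains this bound.

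For the converse, note that $k\ge3$, and take

$$\varphi(T)=e^{-|T|^2/2}+\frac{\varepsilon\, i^k}{k!}f(T)e^{-|T|^2/4}.$$

The second term is the Fourier transform of $\varepsilon$ times a real polynomial times the $N(0,\Sigma/2)$ density. For small $\varepsilon$, this is at most half the $N(0,\Sigma)$ density in absolute value. So $\varphi$ is the characteristic function of a positive density, with the stated moments. It agrees to first order with $e^{-|T|^2/2}$ on $\mathcal D_r$, which gives linearity by Lemma 1. An elliptical distribution with this property would be normal, which this one is not. □

**4. Ellipticity of the whole predictor.** We now ask whether linearity at Kronecker subspaces of *all* dimensions forces $X$ to be elliptical. The tool is the parallel transport of Kato (1950).

Let $\mathcal S_t$ be a piecewise smooth path of subspaces of equal dimension, with projections $P_t$. Solve $\dot T_t=\dot P_tT_t$ with $T_0\in\mathcal S_0$. Since $P\dot PP=0$, we have $d(QT)/dt=-P\dot P(QT)$. Hence $T_t\in\mathcal S_t$ and $\dot T_t\in\mathcal S_t^\perp$. The map $T_0\mapsto T_t$, called *transport*, is thus a linear isometry, and reversing the path inverts it. It has three further properties:

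(a) if $X$ is linear at each $\mathcal S_t$, then $\varphi(T_t)$ is constant, by Lemma 1;

(b) a matrix lying in every $\mathcal S_t$ is not moved;

(c) if $T'_t\in\mathcal S_t$ is a smooth curve with $T_0'=T_0$, then $\dot T_0=Q_0\dot T'_0$.

The last two follow by differentiating $P_tT'_t=T'_t$.

THEOREM 4. *Let $p=p_L<p_R$, and suppose that $\Sigma$ is not separable. If $X$ is linear at all Kronecker subspaces of dimensions $(p-1,p-1)$ and $(p,p)$, then $X$ is elliptical.*

PROOF. By Theorem 2, $\varphi(T)=\chi(|T|)$ when $T$ is singular, that is, of rank less than $p$. For an oriented $p$-dimensional subspace $B$ of $\mathbb R^{p_R}$, let $\mathcal S_B=\mathcal S(\mathbb R^p,B)$. Put $\det_BT=\det(T\beta)$, where $\beta$ is a positively oriented orthonormal basis. Let $-B$ denote the opposite orientation. The oriented subspaces form a connected manifold.

Fix $T_*$ of rank $p$, and orient its row space $B_*$ so that $\det_{B_*}T_*>0$. Let $\mathcal O_B$ be the closure of the set of transports of $T_*$ along paths from $B_*$ to $B$. It is nonempty and compact, and transport from $B$ to $B'$ maps it onto $\mathcal O_{B'}$. If some $\mathcal O_B$ contains a singular matrix, then (a) gives $\varphi(T_*)=\chi(|T_*|)$. We suppose that none does and show that $\Sigma$ is separable.

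By continuity along paths, $\det_B>0$ on $\mathcal O_B$. Let $\Phi_B$ be the unique element of least norm in the convex hull of $\{T^{\otimes p}:T\in\mathcal O_B\}$. The polynomial $\det_B$ defines a linear functional on symmetric tensors of order $p$, which is positive at $\Phi_B$ and negative at $\Phi_{-B}$. Hence

$$f_B(T)=g^{\otimes p}(\Phi_B-\Phi_{-B},\,T^{\otimes p})$$

is a nonzero homogeneous polynomial of degree $p$ on $\mathcal S_B$. By uniqueness of $\Phi_B$, the family $f_B$ is preserved by transport. Also, $f_{-B}=-f_B$.

Let $T\in\mathcal S_B$ be singular. Its rows lie in a hyperplane of $B$. Keeping this hyperplane fixed, rotate its normal through an angle $\pi$ by way of a direction outside $B$. This path joins $B$ to $-B$ and, by (b), does not move $T$. Thus $f_B(T)=-f_B(T)=0$. A homogeneous polynomial of degree $p$ that vanishes on singular $p\times p$ matrices is multilinear and alternating in the rows. So $f_B$ is a nonzero multiple of $\det_B$, and *transport preserves singularity*.

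Take $a\in\mathbb R^p$, $v\in\mathbb R^{p_R}$, a nonzero $\ell$ with $\ell^Ta=0$, and a hyperplane $B'$ of $B$. Choose $T=F\beta^T$ with column space $\ell^\perp$ and row space $B'$, and choose $\mu$ with $F\mu=a$. The subspace spanned by $\beta+tv\mu^T$ contains the rows of $T+tav^T$. By (c), the transport $T_t$ along this path has initial velocity $W=Q(av^T)$.

For small $t$, the matrix $T_t$ has rank exactly $p-1$, so it has a smooth left null vector $\ell_t$ with $\ell_0=\ell$. Differentiating $\ell_t^TT_t=0$ gives $W^T\ell\in B'$. Since $B'$ was arbitrary, $\ell^TW=0$, and hence $\ell^TP(av^T)=0$. This holds for all $\ell$ orthogonal to $a$, so $P$ preserves $\{av^T:v\in\mathbb R^{p_R}\}$. By the transpose of Lemma 2, $\Sigma$ is separable. □

COROLLARY 1. *Linearity at all Kronecker subspaces implies ellipticity for every predictor with covariance $\Sigma$ if and only if $\Sigma$ is not separable and $p_L\ne p_R$.*

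PROOF. Sufficiency is Theorem 4 or its transpose. For separable $\Sigma$, transform the predictor of Example 1 on both sides. For $p_L=p_R$, use Theorem 3 with $r=p_L-1$ and $f=\det^2$, noting that every proper Kronecker subspace consists of singular matrices. □

**5. Array-valued predictors.** Now let $X$ take values in $\mathcal V=\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_u}$. Kronecker subspaces have the form $\mathcal S=A_1\otimes\cdots\otimes A_u$ with $\dim A_i=d_i$. Lemma 1 and the properties of transport are unchanged.

We say that $g$ *splits* if it is the tensor product of inner products on two nonempty complementary sets of modes. By repeated splitting, write $g=g_1\otimes\cdots\otimes g_m$, where no $g_k$ splits. Grouping the modes accordingly gives $\mathcal S=\mathcal S_1\otimes\cdots\otimes\mathcal S_m$. Choose a $g_k$-orthonormal basis of each $\mathcal S_k$. Evaluating $\langle\cdot,X\rangle$ at products of basis vectors gives an $m$-way array, the *standardized reduced predictor*. Taking $\mathcal S=\mathcal V$ gives the standardized $X$.

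THEOREM 5. *Let $5\le d_i<p_i$ for all $i$. If $X$ is linear at all Kronecker subspaces of these dimensions, then the distribution of every standardized reduced predictor is invariant under rotations in each of its $m$ indices. In particular, it is elliptical if $g$ does not split.*

*Conversely, if the standardized $X$ is invariant under orthogonal transformations in each of its $m$ indices, then $X$ is linear at every Kronecker subspace.*

By Example 1, applied to the first index against the rest, ellipticity is not forced when $m\ge2$. The proof of the theorem needs two lemmas and a proposition.

5.1. *Two lemmas.* A $p_i\times p_i$ matrix $\xi$, acting on mode $i$, defines a direction of motion $(I+t\xi)A_i$. By (c), $\dot P_\xi T=Q\xi T$ on $\mathcal S$. The curvature of transport is $R(\xi,\xi')=P[\dot P_\xi,\dot P_{\xi'}]P$, so for $s,T\in\mathcal S$,

$$g(R(\xi,\xi')s,T)=g(Q\xi's,Q\xi T)-g(Q\xi s,Q\xi'T). \tag{7}$$

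We use two standard facts. Curvature annihilates every vector field preserved by transport. Curvature operators also belong to the Lie algebra of the group of transports around loops [Ambrose and Singer (1953)].

LEMMA 3. *Let $B_i\subseteq A_i$ with $\dim B_i\le d_i-2$. Suppose that $s\in\mathcal S$ and $R(\xi,\xi')s=0$ whenever $\xi,\xi'$ act on the same mode $i$ and annihilate $B_i$. Then $s\in\bigotimes_iB_i$. In particular, the curvature is not zero.*

PROOF. Let $\lambda\in\mathbb R^{p_i}$ be orthogonal to $B_i$, and let $s_\lambda$ be the contraction of $s$ with $\lambda$ in mode $i$. Choose $a\in A_i\setminus B_i$ with $\lambda^Ta=0$, then $\lambda'$ orthogonal to $B_i$ with $\lambda'^Ta=1$, and $v\notin A_i$. Take $\xi=v\lambda^T$, $\xi'=v\lambda'^T$ and $T=a\otimes s_\lambda$, with $a$ in mode $i$. Then (7) gives $|Q(v\otimes s_\lambda)|^2=0$, so $s_\lambda=0$. For the last assertion, take $B_i=\{0\}$. □

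LEMMA 4. *For each $i$, let $B_i$ be spanned by $n<p_i$ variable vectors in $\mathbb R^{p_i}$. Suppose that a polynomial function of these vectors always takes its value in a given tensor product of the $B_i$, repetitions allowed. Then its coefficients with respect to the tensor products of the vectors are polynomials.*

PROOF. For each $i$, choose an $n\times n$ minor of the matrix of vectors. By Cramer's rule, each coefficient is a rational function whose denominator divides a power of the product of these minors. Choosing a different minor for every $i$ gives a second such product. It is coprime to the first, because minors are irreducible. □

5.2. *The group of transports.* Fix a Kronecker subspace $\mathcal S_0$. Let $\mathcal H$ be the closure of the group of transports around loops of Kronecker subspaces based at $\mathcal S_0$. We determine it from its invariants of degree four, an idea known as Larsen's alternative [Katz (2004)].

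PROPOSITION 2. *If $5\le d_i<p_i$ for all $i$ and $g$ does not split, then $\mathcal H$ contains all rotations of $\mathcal S_0$.*

PROOF. Identify skew-adjoint operators on $\mathcal S_0$ with bivectors. Let $\Pi$ be the orthogonal projection onto the Lie algebra of $\mathcal H$, which is nonzero by Lemma 3. The four-linear form

$$F(T_1,T_2,T_3,T_4)=\big(\Pi(T_3\wedge T_4),\,T_1\wedge T_2\big)$$

is invariant under $\mathcal H$, where the parentheses denote the induced inner product. It can therefore be transported unambiguously to every $\mathcal S$. We show in four steps that $\Pi$ is the identity.

*Step 1: extension to $\mathcal V$.* Let $T_k=\bigotimes_ia_i^{(k)}$, $k=1,\ldots,4$, be product arrays. The subspaces $\mathcal S$ containing all four form a connected manifold. By (b), $F(T_1,\ldots,T_4)$ does not depend on which is used. Since any five vectors in mode $i$ lie in a common $A_i$, this value is linear in each $a_i^{(k)}$. Thus $F$ extends to a four-linear form on $\mathcal V$.

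Define $y=y(T_2,T_3,T_4)$ by $g(y,\cdot)=F(\cdot,T_2,T_3,T_4)$, and let $\mathcal S'=\bigotimes_i\operatorname{span}(a_i^{(2)},a_i^{(3)},a_i^{(4)})$. Among the subspaces $\mathcal S$ containing $\mathcal S'$, transport fixes $T_2,T_3,T_4$, so it preserves the vector field $Py$. By Lemma 3, $Py\in\mathcal S'$. The component of $y$ orthogonal to $\mathcal S'$ is thus orthogonal to all these $\mathcal S$, which together span $\mathcal V$. Hence $y\in\mathcal S'$, and Lemma 4 gives

$$y=\sum_{j\in\{2,3,4\}^u}c_j\,a^{(j)},\qquad a^{(j)}=\bigotimes_ia_i^{(j_i)}. \tag{8}$$

By homogeneity, $c_j$ is multilinear in the $2u$ vectors that do not occur in $a^{(j)}$, and does not depend on the others. The same conclusion holds with any argument of $F$ in place of the first.

*Step 2: an intertwining relation.* Let $B_i=\operatorname{span}(a_i^{(3)},a_i^{(4)})$, and write $B_K=\bigotimes_{i\in K}B_i$ for a set $K$ of modes. Group the terms of (8) according to $J=\{i:j_i=2\}$. The operator $\Lambda:T_2\mapsto y$ and its $g$-adjoint then have the forms

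$$\Lambda=\sum_JI_J\otimes Z_J,\qquad\Lambda^*=\sum_JI_J\otimes Z'_J.$$

Here $I_J$ is the identity on the modes in $J$. The operators $Z_J,Z'_J$ act on the remaining modes, have ranges in $B_{J^c}$, and are multilinear in the factors of $T_3,T_4$. With $\Omega=\Sigma^{-1}$, adjointness reads $\Lambda\Omega=\Omega(\Lambda^*)^T$.

Let $J$ be maximal among the sets for which $Z_J$ or $Z_J'$ is not identically zero. Let $N=\bigotimes_{i\in J}B_i^\perp$, with ordinary orthogonal complements. For $x\in N$, contraction with $x$ annihilates every term whose index does not contain $J$. So $(x^T\otimes I)\Lambda=Z_J(x^T\otimes I)$, and similarly for $\Lambda^*$. Writing $\Omega_{xx'}=(x^T\otimes I)\Omega(x'\otimes I)$, we obtain

$$Z_J\Omega_{xx'}=\Omega_{xx'}Z_J'^T,\qquad x,x'\in N. \tag{9}$$

If $J$ is the set of all modes, (9) says that the scalars $Z_J$ and $Z'_J$ are equal. We may subtract this common multiple of the identity from $\Lambda$ and $\Lambda^*$. Hence (9) also holds when $J$ is maximal among the *proper* subsets with a nonzero term.

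*Step 3: such a proper subset is empty.* Suppose not, and let $K=J^c$. Since $\Omega_{xx}$ is positive definite for $x\ne0$, (9) shows that $Z_J$ is not identically zero. Fix generic vectors in the modes of $J$, and a nonzero $x_0\in N$. By (9), $Z_J\Omega_{x_0x_0}$ has both its columns and its rows in $B_K$. It is multilinear in the vectors in the modes of $K$. By Lemma 4 and a comparison of degrees,

$$Z_J\Omega_{x_0x_0}=\sum_{j\in\{3,4\}^K}\gamma_j\,a^{(j)}(a^{(\bar j)})^T,$$

where $\bar j$ interchanges 3 and 4, and the $\gamma_j$ are constants, not all zero.

For $x,x'\in N$, let $\Theta=(\Omega_{x_0x_0}^{-1}\Omega_{xx'})^T$. By (9), the rows of

$$Z_J\Omega_{xx'}=\sum_j\gamma_j\,a^{(j)}(\Theta a^{(\bar j)})^T$$

lie in $B_K$. Choose $j$ with $\gamma_j\neq0$. Whenever each $B_i$, $i\in K$, is two-dimensional, the $a^{(j)}$ are linearly independent, so $\Theta a^{(\bar j)}\in B_K$. Hold the factors of $a^{(\bar j)}$ fixed and vary the other vectors. The resulting spaces $B_K$ intersect in the line through $a^{(\bar j)}$. So every product array is an eigenvector of $\Theta$. Product arrays differing in one factor have the same eigenvalue, since their sum is a product array. Hence $\Theta$ is scalar.

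Thus all $\Omega_{xx'}$, $x,x'\in N$, are multiples of $\Omega_{x_0x_0}$. By continuity, this holds for every choice of two-dimensional $B_i$, $i\in J$. Since $p_i\ge5$, any three product arrays $x_0,x,x'$ lie in a common $N$. Therefore $\Omega$ is a Kronecker product over $J$ and $K$, contrary to the hypothesis.

*Step 4: conclusion.* Steps 2 and 3 apply equally with $T_3$ or $T_4$ in the role of $T_2$. So only the three constant indices $j$ occur in (8). By multilinearity, for all $T_2,T_3,T_4$,

$$y=z_2(T_3,T_4)T_2+z_3(T_2,T_4)T_3+z_4(T_2,T_3)T_4$$

with bilinear forms $z_2,z_3,z_4$. On $\mathcal S_0$, the map $T_2\mapsto y$ is the skew-adjoint operator corresponding to $\Pi(T_3\wedge T_4)$. Taking $T_2\neq0$ orthogonal to $T_3$ and $T_4$ shows that $z_2=0$. The range of this operator then lies in $\operatorname{span}(T_3,T_4)$, so $\Pi(T_3\wedge T_4)$ is a multiple of $T_3\wedge T_4$.

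The nonzero bivectors $T_3\wedge T_4$ form a connected spanning set, and a projection has only the eigenvalues 0 and 1. Since $\Pi\ne0$, it is the identity. □

PROOF OF THEOREM 5. The projection onto $\mathcal S$ is the tensor product of the projections onto $\mathcal S_1,\ldots,\mathcal S_m$. A loop that moves only the modes of the $k$th group therefore acts on $\mathcal S_k$ by transport for $g_k$, and on the other factors by the identity. By (a) and continuity, $\varphi$ is invariant on $\mathcal S$ under the closure of these transformations. By Proposition 2, this closure includes all rotations of $\mathcal S_k$.

The converse follows from the reflection argument of Example 1, applied to each $\mathcal S_k$. □

For matrices, Theorems 1 and 2 cover all reduced dimensions with $d_L<p_L$ and $d_R<p_R$. We have not determined whether Theorem 5 remains true when $u\ge3$ and some $d_i$ lies between two and four.

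## REFERENCES

AMBROSE, W. and SINGER, I. M. (1953). A theorem on holonomy. *Trans. Amer. Math. Soc.* **75** 428–443.

COOK, R. D. and WEISBERG, S. (1991). Discussion of "Sliced inverse regression for dimension reduction." *J. Amer. Statist. Assoc.* **86** 328–332.

DAWID, A. P. (1977). Spherical matrix distributions and a multivariate model. *J. Roy. Statist. Soc. Ser. B* **39** 254–261.

DING, S. and COOK, R. D. (2015). Tensor sliced inverse regression. *J. Multivariate Anal.* **133** 216–231.

DINH, K. T. and NGUYEN, T. T. (1994). A characterization of matrix variate normal distribution. *Internat. J. Math. Math. Sci.* **17** 341–346.

EATON, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* **20** 272–276.

HALL, P. and LI, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

HARDIN, C. D. (1982). On the linearity of regression. *Z. Wahrsch. Verw. Gebiete* **61** 293–302.

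KAPLA, D. and BURA, E. (2025). Generalized multi-linear models for sufficient dimension reduction on tensor valued predictors. arXiv:2502.20216.

KATO, T. (1950). On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan* **5** 435–439.

KATZ, N. M. (2004). Larsen's alternative, moments, and the monodromy of Lefschetz pencils. In *Contributions to Automorphic Forms, Geometry, and Number Theory* 521–560. Johns Hopkins Univ. Press, Baltimore.

LI, B., KIM, M. K. and ALTMAN, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *Ann. Statist.* **38** 1094–1121.

LI, B. and WANG, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.* **102** 997–1008.

LI, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

NIMMO-SMITH, I. (1979). Linear regressions and sphericity. *Biometrika* **66** 390–392.

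PFEIFFER, R. M., FORZANI, L. and BURA, E. (2012). Sufficient dimension reduction for longitudinally measured predictors. *Stat. Med.* **31** 2414–2427.
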